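# The Chvátal rank of the gapped trace formulation of multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the integer programming formulation of multiple sequence alignment with arbitrary gap costs due to Althaus, Caprara, Lenhof and Reinert. We ask how many rounds of Chvátal–Gomory cuts turn its linear relaxation into the convex hull of the alignments. For $k$ strings of length $n$, the answer is $\Theta(n^2\log n)$ if $k=2$ and $\Theta(n^3)$ for every fixed $k\ge3$, although the formulation has only $\Theta(n^2)$ variables. Adding the three classes of inequalities introduced with the formulation does not change these orders, and neither does adding all valid inequalities with integer coefficients of absolute value at most $2^n$. For fixed $k\ge3$, one may also add every valid inequality that involves a single pair of strings.

## 1. Introduction

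Comparing DNA or protein sequences by aligning them is a basic task of computational biology. An *alignment* of strings $s^1,\dots,s^k$ writes them as the rows of a matrix, padded with dashes. Its score rewards characters that share a column and penalizes *gaps*, which are maximal substrings of one string that face only dashes in another. Althaus, Caprara, Lenhof and Reinert [1] modeled the problem as an *integer linear program* (ILP) with a variable for each possible gap, so that gap costs may be arbitrary. The convex hull $\mathcal P$ of its solutions is the *gapped trace polytope*. They strengthened the *linear programming* (LP) relaxation by three polynomially separable classes of inequalities, which define facets under mild conditions. Of the 18 benchmark instances that they solved, 16 needed no branching.

This raises the question of how much of $\mathcal P$ the three classes leave out. For two strings one might expect the answer to be very little. Optimization then takes cubic time by dynamic programming [1, 14], and without gap variables the clique inequalities give a complete description [11].

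The classical measure of the distance between a relaxation and its integer hull is the *Chvátal rank* [5]. For polytopes in $[0,1]^d$, Eisenbrand and Schulz [10] bounded it by $O(d^2\log d)$, improving on [3], and Del Pia [9] recently obtained $O(d^2)$. Rothvoß and Sanità [12] attained $\Omega(d^2)$ by adding a fractional vertex to a random knapsack polytope with exponentially large coefficients. In contrast, the lower bounds of Chvátal, Cook and Hartmann [7] for standard combinatorial formulations do not exceed $d$. We know of no published superlinear bound for such a formulation. For a fixed number of strings of length $n$ we have $d=\Theta(n^2)$, so the general theory gives $O(n^4)$.

In this paper we show that the rank is $\Theta(n^2\log n)$ for two strings and $\Theta(n^3)$ for every fixed $k\ge3$. The rank therefore grows faster than the number of variables already for pairwise alignment. The lower bounds hold after adding any valid inequalities with integer coefficients of absolute value at most $2^n$, so no further class with small coefficients can lower the order. The logarithm for two strings comes from the gap lengths. Our lower bound forces $\Omega(n^2)$ rounds for each of $\Omega(\log n)$ length scales, and our upper bound is a harmonic sum over the lengths.

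The lower bounds follow a point along a ray and use a random choice to exclude short cuts, as in [12]. The new ingredients are an error-tolerant system of linear equations, two embeddings of it into faces of $\mathcal P$, and a step that moves the base of the ray from one scale to the next. Related encodings of linear systems appear in [8], and recurrences forcing large facet coefficients in [2]. The upper bounds refine the scaling scheme of [10].

## 2. Formulation and relaxations

In this section, we recall the model of [1] and the facts about cutting planes that we need. Every string has $n$ characters (in [1], $n$ is the total length). Implicit constants are absolute, and $[m]:=\{1,\dots,m\}$.

### 2.1. The ILP model

An *edge* $e\in E$ joins two characters of different strings. It is *realized* if they are in the same column. For $i\ne j$, the set $A^{ij}$ contains one *gap arc* $a$ for each substring of $s^i$. The arc *spans* the $|a|$ characters of that substring, and is realized if they form a maximal substring with no character aligned to a character of $s^j$.

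We identify an alignment with its incidence vector $z=(x,y)$ on the edges and gap arcs. This vector is determined by $x$ and has $d=\binom k2(2n^2+n)$ coordinates. The *variables of the pair* $\{i,j\}$ are those of the edges between $s^i$ and $s^j$ and of the arcs in $A^{ij}\cup A^{ji}$.

The initial relaxation $Q_0$ of [1] is defined by $z\ge0$ and the following constraints. For $i\neq j$ and each character $v$ of $s^i$, with successor $v^+$ if there is one,

$$\sum_{v'\text{ in }s^j}x_{\{v,v'\}}+\sum_{a\in A^{ij}\text{ spanning }v}y_a=1, \tag{1}$$

$$\sum_{a\in A^{ij}\text{ spanning }v\text{ or }v^+}y_a\le1. \tag{2}$$

There are also the *transitivity inequalities* $x_{\{v,v'\}}+x_{\{v,v''\}}-x_{\{v',v''\}}\le1$ and the *mixed cycle inequalities*, which exclude contradictory orderings of the characters. The latter include $x_e+x_f\le1$ for crossing edges $e,f$. The integer points of $Q_0$ are exactly the alignments [1, Section 2].

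A *relaxation* is a rational polytope $Q$ with $\mathcal P\subseteq Q\subseteq Q_0$. The constraints of $Q_0$ and the maximal clique, lifted mixed cycle and generalized transitivity inequalities of [1] all have coefficients in $\{0,\pm1\}$.

### 2.2. Chvátal closures

The *closure* $Q'$ of a rational polytope $Q$ consists of the points of $Q$ that satisfy $cz\le\lfloor\max_{\bar z\in Q}c\bar z\rfloor$ for every integer vector $c$. The *rank* of $Q$ is the least $t$ for which the $t$-th iterate $Q^{(t)}$ is the integer hull. We use three known facts.

- **(F1)** $Q'$ is a rational polytope, and $G'=Q'\cap G$ for every face $G$ of $Q$ [13].
- **(F2)** If $Q\subseteq[0,1]^d$ has no integer point, then $Q^{(d)}=\emptyset$ [3].
- **(F3)** A 0/1 polytope in $\mathbb R^d$ has a description with integer coefficients of absolute value $2^{O(d\log d)}$ (see [10]).

## 3. Lower bounds

In this section, we construct points outside $\mathcal P$ that survive many closures.

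### 3.1. Barriers

For $z\in\mathcal P$, let $\sigma(c,z):=\max_{\bar z\in\mathcal P}c\bar z-cz$. This *slack* is nonnegative and affine in $z$. Fix an integer vector $\Delta$. For $4\le\gamma\le2^L$, we call $z\in\mathcal P$ a *$(\gamma,L)$-barrier* if

$$\sigma(c,z)\ge\min\{\gamma,\,2^{-L}c\Delta\}\quad\text{for all integer }c\text{ with }c\Delta\le2^{3L}. \tag{3}$$

The next lemma adapts [12, Lemma 3] so that the base point can move.

**Lemma 1.** *Let $z$ be a $(\gamma,L)$-barrier.*

*(a) The point $z+2^{-L}\Delta$ satisfies every inequality valid for $\mathcal P$ whose coefficient vector $c$ is integer with $c\Delta\le2^L$.*

*(b) If a relaxation $Q$ contains $z'+2^{-L}\Delta$ for some $z'\in\mathcal P$, then $Q^{(t)}$ contains $\frac12(z+z')+2^{-2L}\Delta$ for $t=\lfloor\gamma(L-1)/4\rfloor$.*

*Proof.* In (a), the minimum in (3) is its second term, which proves the statement.

For (b), let $\bar z:=\frac12(z+z')$. By convexity, $\bar z+2^{-L-1}\Delta\in Q$. Suppose that $\bar z+\varepsilon\Delta\in Q^{(j)}$ with $2^{-2L}\le\varepsilon\le2^{-L-1}$, and let $\varepsilon':=(1-2/\gamma)\varepsilon$. We show that $\bar z+\varepsilon'\Delta\in Q^{(j+1)}$.

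Consider the cut $cz\le\alpha$ obtained from $Q^{(j)}$ and an integer vector $c$. We have $\alpha\ge c\bar z+\sigma(c,\bar z)$ and $\alpha>c\bar z+\varepsilon c\Delta-1$. If $\varepsilon c\Delta\le\sigma(c,\bar z)$, the first inequality shows that $\bar z+\varepsilon'\Delta$ satisfies the cut.

Otherwise $\varepsilon c\Delta\ge\gamma/2$. This is clear if $c\Delta>2^{3L}$. If $c\Delta\le2^{3L}$, it follows from

$$2^{-L-1}c\Delta\ge\varepsilon c\Delta>\sigma(c,\bar z)\ge\tfrac12\min\{\gamma,2^{-L}c\Delta\}.$$

Hence $\varepsilon'c\Delta\le\varepsilon c\Delta-1$, and the cut is again satisfied.

Since $1-2/\gamma\ge2^{-4/\gamma}$, after $t$ steps $\varepsilon$ is still at least $2^{-2L}$. Convexity completes the proof. □

### 3.2. An error-tolerant system of equations

We now define a homogeneous system in which an integer vector with small total violation has a distinguished coordinate that is either small or very large. The choice of its moduli comes first.

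**Lemma 2.** *Let $M$ and $N$ be sufficiently large, with $N\le2^{M/16}$, and let*

$$\mathcal R:=\Big\{\sum_{j=1}^M2^{M-j}e_j:\ e\in\mathbb Z^M,\ \|e\|_1\le M/16\Big\}.$$

*There is a list of $N$ primes in $[2^M,2^{M+1})$ such that every integer $\tau$ with $4^M\le|\tau|\le2^{NM/8}$ lies in $\mathcal R+\pi\mathbb Z$ for fewer than $N/2$ entries $\pi$ of the list.*

*Proof.* We have

$$|\mathcal R|\le16^{M/16}\sum_{e\in\mathbb Z^M}16^{-\|e\|_1}=2^{M/4}(17/15)^M\le2^{M/2},$$

and the elements of $\mathcal R$ have absolute value below $4^M$. For fixed $\tau$ and $r\in\mathcal R$, the integer $\tau-r$ is thus nonzero, and it has at most $N$ prime factors of size $2^M$ or more.

By the prime number theorem, the interval contains at least $2^M/M$ primes. A random one therefore satisfies $\tau\in\mathcal R+\pi\mathbb Z$ with probability at most $NM2^{-M/2}\le2^{-M/3}$. Choose the entries independently. The probability that the statement fails for some $\tau$ is at most $2^{1+NM/8}\cdot2^N\cdot2^{-NM/6}<1$. □

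Let $m=\mu(\mu+1)$ for a large integer $\mu$. The unknowns are arranged in *rows*, and those of a row $\xi$ are written $\xi(t)$ with $t\in[m]$. A *batch* is a set of equations

$$\sum_j\pm\,\xi_j(t+\delta_j)=0,\qquad t\in I,$$

where $\emptyset\neq I\subseteq[m]$, the sum involves two or three distinct rows, and the signs and shifts do not depend on $t$. Our systems consist of a bus and one or more modules.

**The bus.** There are three rows $\beta,\beta_\mu,\beta_{\mu+1}$. For $q\in\{\mu,\mu+1\}$ and every multiple $\delta$ of $q$ with $|\delta|<m$, there is a batch

$$\beta(t)-\beta_q(t+\delta)=0,\qquad t,\,t+\delta\in[m].$$

**The modules.** A module $(b,M)$ uses only the $N:=\lfloor m/b\rfloor$ multiples $t$ of $b$ in $[m]$. We require that $M$ and $N$ satisfy the hypothesis of Lemma 2, and assign its primes to these indices. Write $\pi_t=2^M+\sum_{j=1}^M\pi_{t,j}2^{M-j}$ in binary.

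The module has $3M$ new rows $\psi_0,\dots,\psi_{M-1}$ and $\psi'_j,\psi''_j$ for $j\in[M]$, and we put $\psi_M:=\beta$. For $j\in[M]$, its equations are

$$\psi'_j(t)=\psi_{j-1}(t),\qquad\psi''_j(t)=\psi_{j-1}(t)+\psi'_j(t),\qquad\psi_j(t)=\psi''_j(t)+\pi_{t,j}\psi_0(t). \tag{4}$$

Splitting the last family according to the digit $\pi_{t,j}$ gives at most $4M$ batches in all. For arbitrary values of the unknowns, let $e_j(t)$ be the sum of the three residuals (left side minus right side) in (4). Then

$$\beta(t)=\pi_t\psi_0(t)+\sum_{j=1}^M2^{M-j}e_j(t). \tag{5}$$

The whole system has a real solution in which all bus unknowns equal 1, obtained from $\psi_0(t)=1/\pi_t$. We call it the *reference solution*.

An *embedding* of the system consists of a face $F$ of $\mathcal P$, an integer vector $T_{\xi(t)}$ for each unknown, and a point $z_B\in F$ for each batch $B$. With $\Delta:=T_{\beta(1)}$ and $K:=576$, we require the following.

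- **(E1)** For every $c$, the values $\xi(t):=cT_{\xi(t)}$ give residuals in $B$ whose absolute values sum to at most $K\sigma(c,z_B)$.
- **(E2)** $z+\varepsilon\Delta\notin\mathcal P$ for all $z\in F$ and $\varepsilon>0$.
- **(E3)** $\|\Delta\|_1\le30$.

**Proposition 1.** *Consider an embedding and a module $(b,M)$. Average the points $z_B$ over the bus batches with $q=\mu$, over those with $q=\mu+1$, and over the batches of the module. The mean $z\in F$ of these three averages is a $(\gamma,L)$-barrier for*

$$\gamma=\frac{N}{384K},\qquad L=\frac{mM}{32b}.$$

*Proof.* Let $c$ be integer with $0<c\Delta\le2^{3L}$, and give the unknowns the integer values in (E1). We may assume that $\sigma:=\sigma(c,z)<\gamma$.

Let $A_q$ be the mean of $|\beta(t)-\beta_q(t')|$ over the $m^2/q$ pairs with $t\equiv t'\pmod q$. These pairs form fewer than $2m/q$ batches, so (E1) gives

$$12K\sigma\ge2m(A_\mu+A_{\mu+1})+\frac1M\sum_t\|e(t)\|_1.$$

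Choose $t,t'\in[m]$ independently and uniformly. Let $t''\in[m]$ be congruent to $t$ modulo $\mu$ and to $t'$ modulo $\mu+1$. Comparing $\beta(t)$ and $\beta(t'')$ with a random unknown of $\beta_\mu$ in their residue class shows that $|\beta(t)-\beta(t'')|$ has mean at most $2A_\mu$. Likewise, $|\beta(t'')-\beta(t')|$ has mean at most $2A_{\mu+1}$. Hence some integer $\tau=\beta(t')$ satisfies

$$V:=\sum_{t\in[m]}|\beta(t)-\tau|+\frac1M\sum_t\|e(t)\|_1\le12K\sigma<\frac N{32}.$$

An index $t$ of the module with $\beta(t)\ne\tau$ or $\|e(t)\|_1>M/16$ contributes at least $1/16$ to $V$. There are fewer than $N/2$ such indices, and for all others (5) gives $\tau\in\mathcal R+\pi_t\mathbb Z$.

Since $c\Delta=\beta(1)$, we have $|c\Delta-\tau|<N$. Thus $|\tau|\le2^{3L}+N\le2^{NM/8}$, and Lemma 2 forces $|\tau|<4^M$. In particular, $c\Delta\le2^{2M+1}$.

If $V=0$, then $\tau=c\Delta>0$ is divisible by every $\pi_t$. Some multiple of $\tau$ lies in $[4^M,2\cdot4^M]$, which contradicts Lemma 2. Therefore $V\ge1/M$. As $L\ge NM/32$ and $N$ is large,

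$$\sigma\ge\frac1{12KM}\ge2^{2M+1-L}\ge2^{-L}c\Delta.\qquad□$$

### 3.3. Two embeddings

Both constructions specify a set of *intended* alignments. A variable is *used* if it equals 1 in some intended alignment, and $F_1$ denotes the face of $\mathcal P$ on which all other variables vanish.

Only characters in even positions other than the last will be aligned, and we describe only these. Thus, for each pair of strings, a gap arc is realized before the first aligned character, after the last, and between any two consecutive ones. It follows that two characters can be consecutive aligned characters in $F_1$ only if they are so in some intended alignment. The same holds for being the first or the last aligned character.

**Lemma 3.** *Let $k\ge3$, and let $n$ be at least a suitable constant times $m$. The system consisting of the bus and the module $(1,m)$ has an embedding. Moreover, for the barrier $z$ of Proposition 1, the point $z+2^{-L}\Delta$ satisfies every valid inequality that involves only the variables of one pair of strings.*

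*Proof.* Strings other than the first three remain unaligned. The system has $O(m)$ rows and batches.

**Triples and tori.** A *triple* $p\in\mathbb Z^3$ has three *sides* $(ij,p_i,p_j)$, $i<j$. The *offset* of such a side is $(ij,p_j-p_i)$. We write $p+t$ for the translate obtained by adding $t$ to all coordinates. Give the $r$-th row the triple $(0,r,2r)$, and its unknown with index $t$ the translate by $t$. Different rows have different offsets.

For each batch, take a copy of the torus $\mathbb Z_{12}^2$, triangulated by the *black* triangles $\{(i,j),(i+1,j),(i,j+1)\}$ and the *white* triangles $\{(i+1,j),(i,j+1),(i+1,j+1)\}$. Every edge of the torus lies in one black and one white triangle. Coloring $(i,j)$ by $i-j$ modulo 3, with colors named $1,2,3$, gives each triangle all three colors. (Such triangulations are familiar as Latin bitrades [4].) Once each vertex has an integer *position*, triangles become triples and torus edges become sides.

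Number the terms of the batch from 0. For term $j$, declare a triangle of the square at $(4j,0)$ to be a *hole*, black if the sign is $+$ and white otherwise. Position this hole at the triple of the row $\xi_j$ translated by $\delta_j$. Torus edges not on a hole are *private*. Distinct holes are at distance at least three, so every private edge has an endpoint outside the holes, and no vertex is adjacent to two holes.

Position the remaining vertices one at a time, each differently from all earlier vertices of its torus. We require that all private edges of all tori have distinct offsets, different from those of the rows. Two edges created in the same step have distinct offsets automatically, since their other endpoints differ in color or position. Each step thus excludes $O(m)$ positions.

Consequently, for some $H=O(m)$, all triangles and their translates by $t\in[m]$ can be placed in $[-H,H]^3$. Let $\mathcal T$ be the set of all triangles other than holes. For $u\in\mathcal T$ belonging to a batch with index set $I$, the translates $u+t$ with $t\in I$ are *active*. A side is *live* if it belongs to an active triple or to the triple of an unknown. Every $u\in\mathcal T$ has a private edge, so a translate of $u$ with three live sides is an active translate of $u$.

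**The intended alignments.** String $s^1$ begins with one *header*, and each of $s^2,s^3$ begins with one header for every $u\in\mathcal T$. Each string continues with blocks numbered $-3H,\dots,3H+1$. A block consists of an *anchor* followed by two *twins*, numbered 0 and 1.

A *$u$-alignment* has the following columns, each containing characters of all three strings:

- the header of $s^1$ with the two headers of $u$;
- for each translate $p$ of $u$ with $-H\le p_1\le H+1$, the anchors of the blocks $p_1,p_2,p_3$;
- for each such translate with $p_1\le H$, three twins of these blocks with a common number, which is arbitrary if $p$ is an active translate of $u$ and is 0 otherwise.

These are the intended alignments. They all have the same number of edges.

*Claim. Every alignment in $F_1$ contains the edges of an intended alignment.*

*Proof of Claim.* Let $j\in\{2,3\}$. The characters of $s^1$ aligned to $s^j$ must be the header, all anchors from $-H$ to $H+1$, and one twin between any two consecutive anchors. Those of $s^j$ start with the header of some $u^j$, continue with the first anchor of a $u^j$-alignment, and then alternate between twins and anchors.

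Transitivity aligns the headers of $u^2$ and $u^3$. This edge is used only if $u^2=u^3=:u$. Transitivity then completes all anchor columns of a $u$-alignment.

Between two consecutive anchor columns, each of the three pairs realizes exactly one edge, which joins twins with equal numbers. Two of these edges have the same number and hence share a character. By transitivity, the three edges form one column. If its number is 1, the three sides are live and the triple is active. □

The intended alignments are therefore the vertices of the face $F$ of $F_1$ that minimizes $\sum_ex_e$.

**The vectors.** For a live side $\ell$, replacing its twin-0 edge by its twin-1 edge changes the variables of that pair by a vector $W_\ell$. Because of the anchors, $W_\ell$ depends only on $\ell$. It has entries $\pm1$ on two edges and eight gap arcs. For a triple $p$ with live sides, let $T(p)$ be the sum of their three vectors. Give each unknown the vector of its triple. Then (E3) holds.

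The $u$-alignments are the vertices of a parallelepiped with directions $T(u+t)$, $t\in I$. Its center $z_u$ satisfies

$$\sigma(c,z_u)\ge\tfrac12\sum_{t\in I}|cT(u+t)|.$$

For each $t\in I$, the vectors $T(u+t)$ have the same sum over the black triangles of the torus as over the white ones, holes included. So the residual of equation $t$ is a signed sum of the numbers $cT(u+t)$ over the other triangles, of which there are fewer than 288. The average $z_B$ of their centers satisfies (E1).

For (E2), we assign a number to every live side. On the triple of an unknown, choose numbers that sum to its value in the reference solution. For each equation, we then choose numbers on the translated private edges so that all its active triples have sum zero. The private edges form a connected bipartite graph on the non-hole triangles. In such a graph, prescribed vertex sums are attainable whenever the totals of the two classes agree. Here this condition is exactly the equation.

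Let $c$ carry these numbers on the twin-1 edges and vanish elsewhere. Then $c$ vanishes on $F$, while $c\Delta=1$. The vector $\Delta$ is supported on used variables and its edge entries sum to zero. Hence, for $z\in F$, a point $z+\varepsilon\Delta$ of $\mathcal P$ would lie in $F$, which is impossible for $\varepsilon>0$.

Finally, each side of the triple of $\beta(1)$ lies in an active translate $p$ of a triangle $u$ of a bus batch. The center $z_u$ has weight $\Omega(1/m)$ in the barrier $z$, so $z+2^{-L}T(p)\in\mathcal P$. On the pair of strings of that side, this point agrees with $z+2^{-L}\Delta$. On pairs involving a further string, $\Delta$ vanishes. This proves the last statement. □

For two strings, the unknowns are carried by gap arcs. Longer arcs are more numerous, but fewer of them fit into one alignment. We therefore use one module for each length scale.

**Lemma 4.** *Let $k=2$, let $n$ be at least a suitable constant times $m$, and let $\hat b$ be the largest power of two not exceeding $m^{1/5}$. Consider the system consisting of the bus and the modules $(b,b^2)$, for all powers of two $b$ with $\hat b^{1/2}\le b\le\hat b$. This system has an embedding.*

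*Proof.* For large $m$, all these modules satisfy the hypothesis of Lemma 2.

**Windows.** Divide each string into blocks $p=0,1,\dots$ of three characters $(p,0),(p,1),(p,2)$. A *window* is a pair of blocks $p<p'$ of one string. Let $Y(\alpha,\alpha')$ be the unit vector of the gap arc between $(p,\alpha)$ and $(p',\alpha')$, and let

$$U_\alpha:=Y(\alpha,1)-Y(\alpha,0),\qquad\alpha=0,1,2.$$

These vectors, taken over all windows, have disjoint supports.

The *objects* of $s^1$ are the row $\beta$ and the new rows of the modules. The objects of $s^2$ are the rows $\beta_\mu,\beta_{\mu+1}$ and the batches of the modules. An object receives a *start* $h$ and a *length* $g$, and its unknown or equation with index $t$ receives the window $(h+4t,\,h+4t+g)$.

The bus rows have length 1. A module $(b,b^2)$ has at most $4b^2$ objects on each string. We give them distinct pairs $(g,\varphi)$ with $b\le g<2b$ and $0\le\varphi<4b$, and put $\varphi=0$ for $\beta$.

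Number the objects of $s^1$ by $r=0,\dots,R-1$ and the batches of the modules by $r'=0,1,\dots$. Their starts are $\varphi+16\hat br$ and $\varphi+16\hat bRr'$, respectively. There are $O(\hat b^2)$ objects, so these starts are bounded by some $H$ with $m\le H=O(m)$. The rows $\beta_\mu$ and $\beta_{\mu+1}$ start at $10H$ and $20H$.

All assigned windows are distinct. For the windows of the modules, this holds because the length determines $b$ and the first block determines $\varphi$ modulo $4b$. Give each unknown the vector $U_1-U_0$ of its window. Then (E3) holds.

**Links.** A *link* joins an object $(h_1,g_1)$ of $s^1$ to an object $(h_2,g_2)$ of $s^2$. It carries a shift $\delta$ and two ordered pairs $(\alpha_0,\alpha_1)$ and $(\alpha'_0,\alpha'_1)$.

- A bus batch has one link, from $\beta$ to $\beta_q$. It carries the shift of the batch and the pairs $(0,1)$ and $(1,0)$.
- A module batch with $\nu$ terms has, for $j=0,\dots,\nu-1$, a link from the row of term $j$ to the batch. Its shift is 0. Its first pair is $(0,1)$ for the sign $+$ and $(1,0)$ for the sign $-$. Its second pair is $(j,\,j+1\bmod\nu)$.

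The *offset* of a link is $h_2-h_1+4\delta$. Offsets of different links differ by more than $8\hat b$. For module links, this holds because the numbers $Rr'-r$ are distinct. For bus links, it holds because $4\mu>8\hat b$ and the starts $10H,20H$ are far from each other and from the rest.

Consider a link whose batch has index set $I$, and take $b=1$ if it is a bus link. For every multiple $t$ of $b$ in $[m]$, put $p_1:=h_1+4t$ and $p_2:=h_2+4(t+\delta)$. The link has a *site* consisting of the single edge $\{(p_1-1,0),(p_2-1,0)\}$. If $t\in I$, it has two further sites, with two edges each:

$$\{(p_1,\alpha_\zeta),(p_2,\alpha'_\zeta)\},\ \ \zeta\in\{0,1\},\qquad\text{and}\qquad\{(p_1+g_1,\zeta'),(p_2+g_2,\zeta')\},\ \ \zeta'\in\{0,1\}.$$

An intended alignment chooses a link and realizes one edge at each of its sites.

Consecutive sites advance by between 1 and $4\hat b$ blocks in each string. The same is therefore true of consecutive edges of any alignment in $F_1$. At each site, the difference of the two block numbers is within $2\hat b$ of the offset of the link. Hence distinct links have disjoint sites, and an alignment in $F_1$ stays within one link and realizes at most one edge per site.

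Let $n_e$ be the number of sites of the link containing the used edge $e$. Then $\sum_ex_e/n_e\le1$ is valid for $F_1$. It defines a face $F$ whose vertices are the intended alignments.

**The vectors.** Along a link, the incidence vector is a polynomial in the binary choices $\zeta_t,\zeta'_t$, $t\in I$. The single-edge sites separate different indices $t$, so its only nonlinear terms are $\zeta_t\zeta'_tJ_t$, where

$$J_t=(U_{\alpha_1}-U_{\alpha_0})+(U'_{\alpha'_1}-U'_{\alpha'_0}).$$

Here $U$ and $U'$ refer to the two windows involved. For a function of two bits with mixed coefficient $J$, the maximum exceeds the mean by at least $|J|/4$. Thus the mean of the alignments of the link has slack at least $\frac14\sum_t|cJ_t|$.

The numbers $cJ_t$ over the links of a batch sum to the residual of equation $t$. For a module batch, this is because the terms $U'$ telescope. Averaging over the at most three links gives a point $z_B$ satisfying (E1).

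For (E2), choose $c$ on the window of each unknown so that $c(U_1-U_0)$ is its value in the reference solution. Choose $c$ on the window of each module equation so that $cJ_t=0$ for all its links. This is possible because the equation holds. The bus links have $cJ_t=0$ already. Set $c$ to zero on the other gap arcs.

Along each link, the objective is now affine in the binary choices. Every used edge belongs to just one site, so we can choose $c$ on the edges to cancel the linear and constant terms. Then $c$ vanishes on $F$ and $c\Delta=1$. As $\Delta$ is supported on used gap arcs, for $z\in F$ a point $z+\varepsilon\Delta$ of $\mathcal P$ would lie in $F$. This is impossible for $\varepsilon>0$. □

### 3.4. The lower bound proofs

In both proofs, $n$ is large and $m=\Theta(n)$ is the largest value allowed by the relevant lemma.

**Theorem 1.** *Let $k=2$. Every relaxation described by inequalities with integer coefficients of absolute value at most $2^n$ has rank $\Omega(n^2\log n)$.*

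*Proof.* Let $Q$ be such a relaxation, and let $b_1<\dots<b_r$ be the powers of two in Lemma 4, so that $r=\Omega(\log n)$. Proposition 1 gives $(\gamma_i,L_i)$-barriers $z_i\in F$ with $\gamma_i=\Omega(m/b_i)$ and $L_i=mb_i/32$. Note that $L_{i+1}=2L_i$.

Since $L_1=\Omega(n^{11/10})$, Lemma 1(a) and (E3) give $z_1+2^{-L_1}\Delta\in Q$. Now apply Lemma 1(b) with $z_1,\dots,z_r$ in turn. Step $i$ accounts for $\Omega(\gamma_iL_i)=\Omega(n^2)$ closures, and leaves a point $z'+2^{-2L_i}\Delta$ with $z'\in F$. By (E2), the point left after the last step is outside $\mathcal P$. □

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $k\ge3$, and let $Q$ be a relaxation described by inequalities each of which either has integer coefficients of absolute value at most $2^{\delta_0n^2}$ or involves only the variables of one pair of strings. Then $Q$ has rank $\Omega(n^3)$.*

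*Proof.* Lemma 3 and Proposition 1 give a $(\gamma,L)$-barrier $z\in F$ with $\gamma=\Omega(m)$ and $L=m^2/32$. For small $\delta_0$, Lemma 1(a), (E3) and the last statement of Lemma 3 show that $z+2^{-L}\Delta\in Q$. By Lemma 1(b), the point $z+2^{-2L}\Delta$ survives $\Omega(\gamma L)=\Omega(n^3)$ closures. It is outside $\mathcal P$ by (E2). □

## 4. Upper bounds

In this section, we prove matching upper bounds. Since the closure is monotone, it suffices to treat $Q_0$.

### 4.1. Two technical lemmas

The first lemma is the induction over faces of [10], stated for sets of objective vectors. Let $Q$ be a rational polytope, and let $f_1,\dots,f_D$ be integer linear forms with values in $[0,1]$ on $Q$. For $\omega\in\{0,1\}^r$, $0\le r\le D$, let $Q_\omega$ be the face on which $f_j=\omega_j$ for $j\le r$.

Let $P_\omega$ be the integer hull of $Q_\omega$, and let $\mathrm{opt}_\omega(c)$ be the maximum of $cz$ over $P_\omega$, or $-\infty$ if $P_\omega$ is empty. A point $z\in Q_\omega$ *obeys* a set $C$ if $cz\le\mathrm{opt}_\omega(c)$ for all $c\in C$.

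**Lemma 5.** *Let $C_0,\dots,C_L$ be nonempty sets of integer vectors and $g_1,\dots,g_L$ positive integers. Suppose that, for every $\omega$:*

*(i) $Q_\omega=P_\omega$ if $\omega$ has length $D$;*

*(ii) every point of $Q_\omega$ obeys $C_0$;*

*(iii) for $i\in[L]$, if $z\in Q_\omega$ obeys $C_{i-1}$, then $cz\le\mathrm{opt}_\omega(c)+g_i$ for all $c\in C_i$.*

*Then, after $2\sum_ig_i+2D\max_ig_i$ closures, each $c\in C_L$ has the same maximum as over the integer hull of $Q$.*

*Proof.* Let $t(r,i):=2\sum_{j\le i}g_j+2(D-r)\max_jg_j$. We show by induction that, for $\omega$ of length $r$, all points of $Q_\omega^{(t(r,i))}$ obey $C_i$. This holds for $r=D$ and for $i=0$. By (ii), we may assume that $P_\omega\ne\emptyset$.

Let $R$ be the polytope obtained from $Q_\omega$ by $t(r,i)-2g_i$ closures. This number is at least $t(r,i-1)$ and at least $t(r+1,i)$. Fix $c\in C_i$ and put $\alpha:=\mathrm{opt}_\omega(c)$. By induction, (iii) and (F1), we have $cz\le\alpha+g_i$ on $R$, and $cz\le\alpha$ at the points of $R$ where $f_{r+1}\in\{0,1\}$.

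Suppose that $cz\le\alpha'$ is valid for $R^{(j)}$, with $\alpha'>\alpha$ an integer. On the face where equality holds we have $0<f_{r+1}<1$, so the closure of that face is empty. By (F1), $cz<\alpha'$ on $R^{(j+1)}$, and therefore $cz\le\alpha'-1$ on $R^{(j+2)}$. Repeating this $g_i$ times completes the induction. □

The second lemma replaces the binary scaling of [10] by simultaneous approximation in a weighted norm. With equal weights, the two lemmas yield the quadratic bound for the cube. That bound is Del Pia's theorem [9], and we claim no novelty for it.

**Lemma 6.** *Let $b\in\mathbb Z^J$, let $\rho_j>0$ for $j\in J$, and put $\|e\|_\rho:=\max_j\rho_j|e_j|$. There are integer vectors $b^0=0,b^1,\dots,b^L=b$, with $L=O(\log(2+\|b\|_\infty))$, and numbers $\lambda_i>0$ such that the errors $\epsilon_i:=\|b^i-\lambda_ib^{i-1}\|_\rho$ satisfy*

$$\max_i\epsilon_i\le3\max_j\rho_j,\qquad\sum_i\epsilon_i\le25\sum_j\rho_j.$$

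*Proof.* For $i\in\mathbb Z$, let $\eta_i$ be the least distance, in the norm $\|\cdot\|_\rho$, from $\mathbb Z^J$ to a point $\theta b$ with $2^i\le\theta\le2^{i+1}$.

Fix $\gamma>0$ and a finite set $I$ of indices of equal parity with $\eta_i>\gamma$. Two different subset sums of the numbers $\frac32\cdot2^i$, $i\in I$, differ by a number in $[2^i,2^{i+1}]$ for some $i\in I$. The corresponding multiples of $b$ are therefore more than $\gamma$ apart in $\mathbb R^J/\mathbb Z^J$. This torus is covered by $\prod_j\lceil\rho_j/\gamma\rceil$ boxes of diameter at most $\gamma$. Consequently,

$$|\{i:\eta_i>\gamma\}|\le2\sum_j\log_2\lceil\rho_j/\gamma\rceil.$$

Integration over $\gamma$ gives

$$\sum_i\eta_i\le2\sum_j\int_0^{\rho_j}\log_2(2\rho_j/\gamma)\,d\gamma\le5\sum_j\rho_j.$$

Take the least $L\ge1$ with $2^{1-L}\|b\|_\infty\le\frac12$. For $0\le i\le L$, let $\theta_i$ attain $\eta_{i-L}$, and let $b^i$ be a nearest integer vector to $\theta_ib$. We can choose $b^0=0$, $\theta_L=1$ and $b^L=b$.

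With $\lambda_i:=\theta_i/\theta_{i-1}\le4$, we obtain $\epsilon_i\le\eta_{i-L}+4\eta_{i-1-L}$. Both bounds follow, since each $\eta_i$ is at most $\frac12\max_j\rho_j$. □

### 4.2. The upper bound proofs

**Theorem 3.** *For all $k\ge2$, every relaxation has rank $O(k^4n^3)$.*

*Proof.* Summing the equations (1) gives $\|z\|_1\le S:=k(k-1)n$ on $Q_0$. Let $b$ be a coefficient vector in a description of $\mathcal P$ as in (F3), and apply Lemma 6 with all weights equal to $S$.

We use Lemma 5 for $Q:=Q_0^{(d)}$, with the coordinates as the forms $f_j$ and with $C_i:=\{b^i\}$. Condition (i) is clear, and (ii) follows from (F1) and (F2). Suppose that $z\in Q_\omega$ obeys $C_{i-1}$, and let $z^*$ maximize $b^{i-1}$ over $P_\omega$. Then

$$b^i(z-z^*)\le(b^i-\lambda_ib^{i-1})(z-z^*)\le2\epsilon_i.$$

So (iii) holds with $g_i:=\lfloor2\epsilon_i\rfloor+1$. The number of closures is $O(Sd+d\log d)=O(k^4n^3)$. □

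For two strings we can treat all coefficient vectors on the edges at once. Only the gap arcs then contribute rounding errors.

**Theorem 4.** *For $k=2$, every relaxation has rank $O(n^2\log n)$.*

*Proof.* Call two edges *incompatible* if they cross or share an endpoint. Then $x_e+x_f\le1$ holds on $Q_0$. A set of pairwise incompatible edges has fewer than $2n$ elements. The clique inequality for $r\ge3$ of them follows in one closure from those for $r-1$. Hence all clique inequalities on the edges hold on $Q:=Q_0^{(2n)}$.

The incompatibility graph is a co-comparability graph and therefore perfect [1, 11]. By [6], the $x$-part of every point of $Q$ is a convex combination of edge sets of alignments.

We use Lemma 5 with $D=2n$. There is one form for each character, namely the sum of $x_e$ over its incident edges. For $(x,y)\in Q_\omega$, all alignments in a convex combination representing $x$ belong to $P_\omega$. This gives (ii) for $C_0:=\{(w,0):w\in\mathbb Z^E\}$.

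If all $2n$ forms are fixed, then $y$ is determined. Indeed, by (1), no arc in its support spans an aligned character. By (1) and (2), an arc in its support that spans one of two adjacent unaligned characters spans both. So $y$ is the incidence vector of the maximal unaligned substrings. This proves (i).

Let $b$ be the part on the gap arcs of a coefficient vector in a description of $\mathcal P$ as in (F3). Apply Lemma 6 with $\rho_a:=2n/|a|$, and put $C_i:=\{(w,b^i):w\in\mathbb Z^E\}$. By (1) we have $\sum_a|a|y_a\le2n$, so $|ey|\le\|e\|_\rho$ for every vector $e$ and every $(x,y)\in Q$. Each string has at most $n$ arcs of a given length, so

$$\sum_a\rho_a\le4n^2\sum_{l=1}^n\frac1l=O(n^2\log n).$$

*Claim. If $(x,y)\in Q_\omega$ obeys $C_i$, then $wx+b^iy\le\mathrm{opt}_\omega(w,b^i)$ for every real vector $w$.*

*Proof of Claim.* We represent alignments as source–sink paths in an acyclic network. Each edge $e$ gives two nodes $e^-,e^+$, joined by an arc of length $w_e$. Whenever $f$ lies strictly to the right of $e$ in both strings, there is an arc from $e^+$ to $f^-$. Its length is the sum of the entries of $b^i$ on the gaps between $e$ and $f$. The arcs leaving the source or entering the sink are defined in the same way. All these connecting arcs have integer lengths.

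Delete the arcs that align or skip a character contrary to $\omega$, and then everything not on a source–sink path. The remaining paths are the alignments in $P_\omega$. Let $\phi$ be the longest-path distance from the source, so that $\phi(e^+)-\phi(e^-)=w_e$ for every remaining edge $e$.

For $\theta$ uniform in $[0,1)$, put $\phi^\theta:=\lfloor\phi+\theta\rfloor$. Let $w^\theta_e:=\phi^\theta(e^+)-\phi^\theta(e^-)$ for the remaining edges and $w^\theta_e:=\lfloor w_e+\theta\rfloor$ for the deleted ones. Then $w^\theta$ is an integer vector with mean $w$. Rounding preserves the potential inequalities on arcs of integer length, so

$$w^\theta x+b^iy\le\mathrm{opt}_\omega(w^\theta,b^i)\le\phi^\theta(\text{sink}).$$

Taking means proves the claim. □

Now suppose that $z=(x,y)\in Q_\omega$ obeys $C_{i-1}$, and let $w\in\mathbb Z^E$. Let $z^*=(x^*,y^*)$ maximize $(w,\lambda_ib^{i-1})$ over $P_\omega$. The claim, applied to $C_{i-1}$ and $w/\lambda_i$, gives

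$$(w,b^i)(z-z^*)\le(b^i-\lambda_ib^{i-1})(y-y^*)\le2\epsilon_i.$$

So (iii) holds with $g_i:=\lfloor2\epsilon_i\rfloor+1$. The number of closures is

$$O\Big(\sum_a\rho_a+d\log d+n\max_a\rho_a\Big)=O(n^2\log n).\qquad□$$

## 5. Conclusions and further work

Theorems 1–4 determine the order of the Chvátal rank of the gapped trace formulation for every fixed number of strings, with or without the inequalities of [1]. They also show that, for large $n$, every integer description of $\mathcal P$ has a coefficient exceeding $2^n$ in absolute value if $k=2$, and exceeding $2^{\delta_0n^2}$ if $k\ge3$.

The rank concerns all objective functions, including position-dependent ones. Our results therefore do not conflict with the good performance reported in [1]. Two questions remain open: (a) the dependence on $k$, for which our bounds leave a factor $k^4$, and (b) the number of closures needed when the objective comes from a fixed substitution matrix and a fixed convex gap function.

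## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $k,\ n,\ d$ | number of strings, length of each string, number of variables |
| $\mathcal P,\ Q_0,\ Q^{(t)}$ | gapped trace polytope, initial relaxation, $t$-th closure of $Q$ |
| $\sigma(c,z)$ | slack of the point $z$ for the objective $c$ |
| $\Delta,\ (\gamma,L)$ | direction of the ray, parameters of a barrier (Section 3) |
| $\beta,\ \beta_\mu,\ \beta_{\mu+1}$ | rows of the bus |
| $(b,M),\ N$ | parameters of a module, number of its indices (Section 3) |
| $F,\ T_{\xi(t)},\ z_B$ | face, vectors and points of an embedding |
| $Q_\omega,\ P_\omega$ | face obtained by fixing forms to 0 or 1, and its integer hull |
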